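# On the Structure, Covering, and Learning of Determinantal and Strongly Rayleigh Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(n,k)$-*Poisson Multinomial Distribution* (PMD) has generating function $\det(z_1A_1+\dots+z_kA_k)$, where the $A_j$ are nonnegative diagonal $n\times n$ matrices summing to the identity. Daskalakis, Kamath and Tzamos showed that every PMD is $\varepsilon$-close in total variation to a discretized Gaussian plus an independent PMD of size $\mathrm{poly}(k/\varepsilon)$. We ask whether this survives when the $A_j$ are arbitrary positive semidefinite matrices, so that there are no independent summands to work with. We prove that it does, with a sparse part that is again determinantal and of size $\mathrm{poly}(k/\varepsilon)$. The analogous statement holds for the bin counts of every strongly Rayleigh measure. Nothing is assumed about the covariance matrix.

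It follows that the counts of any determinantal process in $k$ bins can be learned from $\mathrm{poly}(k/\varepsilon)$ samples, however many points the process has. We also obtain an $\varepsilon$-cover of size $n^{k-1}2^{\mathrm{poly}(k/\varepsilon)}$. The exponent of $n$ is optimal, and it improves on the known $n^{O(k)}$ even for PMDs.

## 1 Introduction

A Poisson Multinomial Distribution records how many of $n$ independent balls land in each of $k$ bins, when ball $i$ chooses bin $j$ with probability $\pi(i,j)$. If $A_j$ is the diagonal matrix with entries $\pi(\cdot,j)$, the vector $X$ of counts satisfies
$$\mathbb E\big[z_1^{X_1}\cdots z_k^{X_k}\big]=\det(z_1A_1+\dots+z_kA_k).\tag{1}$$
The right side is a probability generating function for any positive semidefinite Hermitian $n\times n$ matrices with $\sum_jA_j=I$. We call the resulting vector *$(n,k)$-determinantal*, so PMDs are the commuting case. These vectors are the bin counts of determinantal processes. Examples are the numbers of edges of each color in a random spanning tree [Lyo03], and the numbers of eigenvalues of a GUE matrix in $k$ regions.

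More generally, a random $X\in\mathbb Z_{\ge0}^k$ with $\sum_jX_j=n$ is *$(n,k)$-stable* if its generating polynomial has no zero with all $\operatorname{Im}z_j>0$. These are the bin counts of strongly Rayleigh measures [BBL09], and they include the determinantal vectors. We call $n$ the *size*. A random total number of points can be accommodated by one extra bin.

We study three questions.

1. Do PMDs decompose into a Gaussian and a sparse part because the balls are independent, or does the decomposition persist when the matrices do not commute?
2. How large must a cover of these wider families be?
3. Can determinantal vectors be learned from a number of samples that is polynomial in $k$ and independent of $n$?

**Structure.** Valiant and Valiant [VV11] proved a total variation central limit theorem (CLT) for PMDs with large variance in every direction. Its dependence on $n$ was removed in [DDKT16, DKS16a]. Daskalakis, Kamath and Tzamos [DKT15] removed the assumption on the variance, by adding to the Gaussian an independent PMD of size $\mathrm{poly}(k/\varepsilon)$. All these proofs use the independent summands.

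For determinantal counts, Gaussian limits go back to [CL95, Sos02]. Ghosh, Liggett and Pemantle [GLP17] proved a multivariate CLT for stable vectors, and Michelen and Sahasrabudhe [MS19] found the sharp variance condition. These results describe the rescaled vector as the variance grows, and they lose the directions in which it stays small. Our main theorem describes the whole distribution.

**Theorem 1 (Structure).** *For all $n,k$ and $\varepsilon>0$, every $(n,k)$-stable vector $X$ is within total variation distance $\varepsilon$ of the sum of a discretized Gaussian and an independent $(\mathrm{poly}(k/\varepsilon),k)$-stable vector $Y$. If $X$ is determinantal, then $Y$ can be taken determinantal.*

The Gaussian is discretized exactly as in [DKT15]; Theorem 4 is the detailed statement. Determinantal polynomials in three or more variables are generically irreducible, so Theorem 1 gives an approximate factorization where no exact one exists. When $X$ is a PMD, our $Y$ need not be one.

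Stability cannot be replaced by the assumption that the points form a uniformly random basis of a matroid. Choose $n$ of $n$ red and $n$ blue balls uniformly, subject to taking at most $n/2$ red ones. The red count has a half-normal limit at scale $\sqrt n$, so it is far from any Gaussian plus a bounded variable.

**Covers.** The cover of PMDs in [DKT15] has size $n^{k^2}2^{\mathrm{poly}(k/\varepsilon)}$. In [DDKT16] the first factor was reduced to $n^{O(k)}$, against a lower bound of order $n^{k-1}$. The linear bound for $k=2$ is in [DKS16b]. We determine the exponent for all $k$, and for the wider families.

**Theorem 2 (Covers).** *The $(n,k)$-determinantal vectors have an $\varepsilon$-cover in total variation of size $n^{k-1}\cdot2^{\mathrm{poly}(k/\varepsilon)}$. The $(n,k)$-stable vectors have one of size $n^{k-1}\cdot2^{(k/\varepsilon)^{O(k)}}$.*

There are $\binom{n+k-1}{k-1}$ deterministic PMDs, so the exponent cannot be lowered. Our covers are not proper. For PMDs with $k$ fixed, the covers in [DKT15, DDKT16, DKS16a] have a better dependence on $\varepsilon$.

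**Learning.** PMDs can be learned from $\mathrm{poly}(k/\varepsilon)$ samples [DKT15]. Algorithms for learning determinantal processes, such as [UBMR17], observe the individual points, and their bounds grow with the ground set. A determinantal vector is specified by about $kn^2$ parameters, yet the bound for PMDs carries over.

**Theorem 3 (Learning).** *There is an algorithm that takes $\mathrm{poly}(k/\varepsilon)$ samples from an unknown $(n,k)$-determinantal vector $X$ and, with probability at least $9/10$, outputs a distribution within total variation distance $\varepsilon$ of $X$. For stable $X$, $(k/\varepsilon)^{O(k)}$ samples suffice.*

The algorithm searches a list of candidates and is not computationally efficient.

**Additional Results: A Conditional CLT.** Along the way we show that a stable vector is close to Gaussian conditionally on the totals of any well-connected groups of bins, whatever the law of those totals (Theorem 5).

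### 1.1 Approach

**Structure.** In [DKT15] the sparse part consists of the summands left over after rounding and sorting. Having no summands, we obtain it by conditioning. We observe $X$ with noise of variance $\mathrm{poly}(k/\varepsilon)$ in each coordinate, and let $Y$ be the posterior. Decomposing a measure through a noisy observation is the idea behind stochastic localization [Eld13, EM22].

Such an observation writes $X$ as a mixture of posteriors. To turn the mixture into a convolution, we must show that most posteriors are nearly translates of one distribution. This follows from the conditional CLT. The covariance matrix of $X$ is a graph Laplacian, as was exploited for PMDs in [DDKT16]. For a Gaussian, conditioning on a coordinate eliminates a vertex of this graph and preserves effective conductances. We prove that for a stable vector it nearly preserves the large ones, even if the conditioned coordinate is far from Gaussian.

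The posterior is stable, but it need not be determinantal. For determinantal $X$ we therefore make the observation differently: we repeatedly choose a random direction in the Hilbert space of a bin and reveal whether it is occupied. This preserves the determinantal form, but it leaks extra information about $X$. A step with $t$ dimensions remaining leaks only $O(kt^{-3/2})$, and this is summable uniformly in $n$.

**Cover.** A sparse determinantal vector has $\mathrm{poly}(k/\varepsilon)$ parameters. A wide Gaussian has more possible shapes than a narrow one, but fewer distinguishable positions. The second effect dominates, which gives the exponent $k-1$.

**Learning.** As in [DKT15], a few samples locate the Gaussian roughly. We then search around this estimate.

## 2 Preliminaries

### 2.1 Parameters

Assume $n\ge1$, $k\ge2$ and $\varepsilon<1/4$. For a large absolute constant $C_0$, put
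$$\delta=\varepsilon/C_0,\qquad L=k^{25}/\delta^8,\qquad N=\lceil k^{21}L/\delta^2\rceil,\qquad M=kN.$$
Constants in $O(\cdot)$ are absolute, and those in the bounds $O(\delta)$ do not depend on $C_0$. We have not optimized the exponents.

### 2.2 Definitions

We write $\mathcal L(\cdot)$ for a law, $\lfloor\cdot\rceil$ for coordinatewise rounding, and $\|\cdot\|$ for the Euclidean or operator norm. "Close" refers to total variation distance $d_{TV}$.

For stable $X$, the *weights* $w_{jl}=-\mathrm{Cov}(X_j,X_l)$, $j\ne l$, are nonnegative (Fact 1). Since $\sum_jX_j$ is constant,
$$\mathrm{Var}(u\cdot X)=\sum_{j<l}w_{jl}(u_j-u_l)^2.$$

**Definition 1.** The *conductance* between bins $j\neq l$ is
$$c(j,l)=\min\{\mathrm{Var}(u\cdot X):u_j=1,\ u_l=0\}.$$

Truncating $u$ shows that the minimum is attained in $[0,1]^k$. Equivalently, $c(j,l)$ is the mean square error of the best affine predictor of $X_j$ from the coordinates other than $j$ and $l$.

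**Definition 2.** Partition $[k]$ into *blocks*, each with one *pivot*. Let $Z$ list the non-pivot coordinates of $X$. Let $W\in\mathbb Z^k$ have the block totals at the pivots and zeros elsewhere. Let $J$ be the linear map that extends a vector of non-pivot coordinates so that each block sums to zero. Thus
$$X=W+JZ,\qquad I\preceq J^TJ\preceq kI.$$
A *discretized Gaussian* is a vector $g+J\lfloor\mathcal N(0,\Theta)\rceil$ with $g\in\mathbb Z^k$ and $\Theta$ block diagonal.

This is the structure preserving rounding of [DKT15].

## 3 Structure of Stable and Determinantal Vectors

We prove the following form of Theorem 1.

**Theorem 4.** *Let $X$ be stable. Take as blocks the connected components of the graph $\{jl:w_{jl}\ge L\}$, with any pivots. There are $g\in\mathbb Z^k$, a block diagonal matrix $\Theta$, and a stable vector $Y$ of size at most $M$, independent of the Gaussian, such that*
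$$d_{TV}\big(X,\ g+Y+J\lfloor\mathcal N(0,\Theta)\rceil\big)\le\varepsilon,$$
*and*
$$\Theta\succeq I,\qquad\|\Theta-\mathrm{Cov}(Z)\|\le M.\tag{2}$$
*If $X$ is determinantal, then so is $Y$.*

The proof has three steps, whose details are in Appendix B.

**Step 1.** We show that large conductances survive conditioning.

**Lemma 1.** *Let $X$ be stable, let $i,j,l$ be distinct, and let $c=c(j,l)$. Let $c'$ be the conductance between $j$ and $l$ under $\mathcal L(X\mid X_i)$. Then $\mathbb Ec'\le c$ and $\mathbb E(c-c')_+=O(k^3c^{3/4})$.*

Given all other coordinates except $X_l$, the coordinate $X_j$ is a sum of independent Bernoulli variables. Lemma 1 determines its variance, and this forces its mean to be nearly affine. Applying this one coordinate at a time gives the conditional CLT.

**Theorem 5 (Conditional CLT).** *Let $X$ be stable and fix any blocks and pivots. Suppose $c(j,l)\ge c>0$ whenever $j\ne l$ share a block. Let $\ell(W)$ be the best affine predictor of $Z$ from $W$, let $\Gamma=\mathrm{Cov}(Z-\ell(W))$, and let $G\sim\mathcal N(0,\Gamma)$ be independent of $W$. Then*
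$$d_{TV}\big(X,\ W+J\lfloor\ell(W)+G\rceil\big)=O(k^3c^{-1/8}).$$
*Moreover, $\|\Gamma^{-1}\|\le k^2/c$ and $\|\ell(W)-\mathbb EZ\|_\infty\le\|W-\mathbb EW\|_1$.*

**Step 2.** We show that a noisy observation affects essentially only the location of the posterior. Call an integer random vector $B$ a *noise* for $X$ if $(X,B)$ is $\delta$-close to $(X,B^\circ)$, where the coordinates of $B^\circ$ are $\mathrm{Bin}(N,1/2)$, independent of each other and of $X$.

**Lemma 2.** *Take the blocks of Theorem 4, let $B$ be a noise for $X$, and let $T=X-B$. There are a random vector $R\in\mathbb Z^k$ and a block diagonal $\Theta$ satisfying (2) such that:*

1. *$X$ is $O(\delta)$-close to the independent sum $R+J\lfloor\mathcal N(0,\Theta)\rceil$;*
2. *$\mathbb E\big[\inf_{g\in\mathbb Z^k}d_{TV}(\mathcal L(X\mid T),\mathcal L(R+g))\big]=O(\delta)$.*

**Step 3.** We construct an observation whose posteriors lie in the right class.

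**Lemma 3.** *Every stable $X$ admits a noise $B$ and a random variable $\mathcal H$ that determines $T=X-B$, such that:*

1. *$\mathcal L(B\mid\mathcal H)$ is stable of size at most $M$, and is determinantal if $X$ is;*
2. *$\mathbb E\,d_{TV}(\mathcal L(X\mid\mathcal H),\mathcal L(X\mid T))=O(kN^{-1/4})=O(\delta)$.*

*Proof of Theorem 4.* By the second parts of Lemmas 2 and 3, there is a value of $\mathcal H$ for which $\mathcal L(X\mid\mathcal H)$ is $O(\delta)$-close to an integer translate of $R$. Let $Y$ have law $\mathcal L(B\mid\mathcal H)$ at this value. Since $X=T+B$, an integer translate of $Y$ is $O(\delta)$-close to $R$. Substitute it for $R$ in the first part of Lemma 2, and take $C_0$ large. ∎

## 4 Covers for Stable and Determinantal Vectors

We discretize the two components in Theorem 4 separately. Put $\rho=27M^2$.

**Lemma 4.** *(a) The determinantal vectors of size at most $M$ have a proper $\varepsilon$-cover $\mathcal Y$ with $\log|\mathcal Y|=\mathrm{poly}(k/\varepsilon)$. For stable vectors the same holds with $\log|\mathcal Y|=(k/\varepsilon)^{O(k)}$.*

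*(b) Let $S$ be positive definite of order at most $k$. The set $\{\Theta:S/\rho\preceq\Theta\preceq\rho S\}$ has a subset $\mathrm{Net}(S)$ of size $(k/\varepsilon)^{O(k^2)}$ that contains, for each $\Theta$ in the set, some $\Theta'$ with $\|\Theta^{-1/2}\Theta'\Theta^{-1/2}-I\|_F\le\varepsilon$.*

A suitable $S$ is obtained by rounding the weights $w_{jl}$ to powers of two. If the largest rounded weight is $2^s$, there are at most $(s+2)^{k^2}$ roundings, while the number of translates needed falls like $2^{-s/2}$. Summing over $s$ proves Theorem 2; see Appendix C.

## 5 Learning Stable and Determinantal Vectors

Selecting a hypothesis from the whole cover would give a sample bound that grows with $\log n$. The algorithm instead uses samples to build a list whose length does not depend on $n$.

1. Guess the blocks and pivots.
2. Compute a matrix $S$ from $O(k)$ samples, and guess $\Theta'\in\mathrm{Net}(S)$.
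3. Guess the sparse part from $\mathcal Y$.
4. Guess the translation from a short list built from one more sample.
5. Choose among all guesses by hypothesis selection on fresh samples.

Appendix D shows that the list has length $|\mathcal Y|(k/\varepsilon)^{O(k^2)}$ and is likely to contain an accurate candidate. This proves Theorem 3.

## A Useful Tools

### A.1 Known Facts

**Fact 1 ([BBL09]).** *Each coordinate of a stable vector is distributed as a sum of independent Bernoulli variables, and distinct coordinates have nonpositive covariance. Stability is preserved by:*

- *adding a constant in $\mathbb Z^k_{\geq 0}$, or deleting a constant coordinate;*
- *merging coordinates into their sum;*
- *conditioning on the value of a coordinate;*
- *tilting, that is, reweighting the law by $e^{u\cdot x}$ with $u\in\mathbb R^k$;*
- *polarization, that is, replacing a coordinate $X_j\le m$ by $m$ bits, with $X_j$ ones in uniformly random positions.*

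**Fact 2 ([Lyo03]).** *Let $F$ be an $n$-dimensional subspace of a finite-dimensional complex Hilbert space $V_1\oplus\dots\oplus V_k$. Choose an orthonormal basis of each $V_j$, and call its elements the points of bin $j$. Let the columns of $\Phi$ be an orthonormal basis of $F$. The determinantal process of $F$ occupies an $n$-set $I$ of points with probability $|\det\Phi_I|^2$. Conditioned on whether one point is occupied, the process on the other points is again of this form.*

By Cauchy–Binet, the bin counts satisfy (1) with $A_j=\Phi_j^*\Phi_j$, where $\Phi_j$ consists of the rows in bin $j$. Their law therefore does not depend on the bases. Every determinantal vector arises in this way, with $\Phi_j=A_j^{1/2}$.

**Fact 3.** *(a) ([CGS11, Theorem 7.1]) A sum of independent Bernoulli variables with mean $a$ and variance $\sigma^2$ is $O(1/\sigma)$-close to $\lfloor\mathcal N(a,\sigma^2)\rceil$.*

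*(b) ([DMR18]) $d_{TV}(\mathcal N(a,S),\mathcal N(a',S'))=O\big(\|S^{-1/2}(a-a')\|+\|S^{-1/2}S'S^{-1/2}-I\|_F\big)$.*

**Fact 4 ([DL01]).** *Given $K$ distributions, one of them $\varepsilon$-close to $X$, one can select an $O(\varepsilon)$-close one with probability $0.99$ from $O(\varepsilon^{-2}\log(2K))$ samples of $X$.*

### A.2 Two Properties of Stable Vectors

The first is a form of the stochastic covering property of [PP14].

**Lemma 5.** *If $X$ is stable and $x,x'$ are possible values of $X_i$, then*
$$\sum_{j\ne i}\big|\mathbb E[X_j\mid X_i=x]-\mathbb E[X_j\mid X_i=x']\big|\le|x-x'|.$$

*Proof.* The support of $X_i$ is an interval, so assume $x'=x+1$. Polarize $X_i$ and condition on all its bits but one, with $x$ ones among them. The remaining bit indicates whether $X_i=x+1$, and it has nonpositive covariance with each $X_j$, $j\neq i$. Hence all the differences are nonnegative. They sum to $1$ because the size is fixed. ∎

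The second is proved with the reflection argument of [MS19] and the classical coefficient bound for typically real functions.

**Lemma 6.** *If $X$ is stable and $\|u\|_\infty\le1/2$, then*
$$\Big|\log\mathbb Ee^{u\cdot(X-\mathbb EX)}-\tfrac12\mathrm{Var}(u\cdot X)\Big|\le4\|u\|_\infty\mathrm{Var}(u\cdot X).$$

*Proof.* Write $u=tv$ with $\|v\|_\infty=1$ and $0\le t\le1/2$. Let $f(z)=\mathbb Ee^{zv\cdot(X-\mathbb EX)}$. For $|\operatorname{Im}z|<\pi/2$, the numbers $e^{zv_j}$ lie in the open right half-plane. By stability and homogeneity $f(z)\ne0$ there, so $\Lambda=\log f$ is analytic in this strip.

Fix $0<b<\pi/4$. On $0\le y\le b$, consider the harmonic function
$$\log|f(x+\mathrm iy)|-\log|f(x+\mathrm i(2b-y))|.$$
It vanishes at $y=b$. It is nonnegative at $y=0$, since $|f(x+2\mathrm ib)|\le f(x)$. It tends to $0$ uniformly as $x\to\pm\infty$, where one exponential dominates $f$. By the maximum principle it is nonnegative. Differentiating at $y=b$ gives $\operatorname{Im}\Lambda'(x+\mathrm ib)\ge0$.

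Write $\Lambda'(z)=\sum_{m\ge1}a_mz^m$, where the $a_m$ are real and $a_1=\mathrm{Var}(v\cdot X)$. With $r=3/4<\pi/4$,
$$a_mr^m=\frac2\pi\int_0^\pi\operatorname{Im}\Lambda'(re^{\mathrm i\theta})\sin(m\theta)\,d\theta.$$
Since $|\sin m\theta|\le m\sin\theta$, we get $|a_m|\le ma_1r^{1-m}$. Therefore
$$|\Lambda(t)-a_1t^2/2|\le a_1t^3/(r-t)\le4a_1t^3.\qquad∎$$

## B Details from Section 3

### B.1 Conditioning Preserves Large Conductances

We start with a single direction.

**Lemma 7.** *Let $X$ be stable and $U=u\cdot X$ with $\|u\|_\infty\le1$. Suppose $\mathrm{Cov}(U,X_i)=0$ and $\mathrm{Var}\,U\le s^2$, where $s>0$. Then*
$$\mathbb E\min\Big\{1,\ \frac{|\mathrm{Var}(U\mid X_i)-\mathrm{Var}\,U|}{s^2}\Big\}=O(s^{-1/2}).$$

*Proof.* We may assume that $s$ exceeds a large constant. Let $\mathbb E_t$ denote expectation after tilting by $e^{tU}$. Let $q_t$ be the law of $X_i$ under this tilt, with mean $a_t$ and variance $\sigma_t^2$. Put $a=a_0$ and $\sigma=\sigma_0$. We claim that
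$$d_{TV}(q_t,q_0)=O(s^{-1/2})\qquad\text{for }t=\pm1/s.\tag{3}$$

*Case 1: $\sigma\ge\sqrt s$.* Let $\theta=\pm1/\sigma$. Apply Lemma 6 to $tu+\theta e_i$ and to $tu$, and subtract. Since $U$ and $X_i$ are uncorrelated,
$$\log\mathbb E_te^{\theta(X_i-a)}=\tfrac12+O(s^{-1/2}).$$
By Lemma 6 for the tilted vector, the left side also equals
$$\theta(a_t-a)+\frac{\sigma_t^2}{\sigma^2}\Big(\tfrac12+O(s^{-1/2})\Big).$$
Adding over the two signs of $\theta$ gives $\sigma_t^2/\sigma^2=1+O(s^{-1/2})$. Subtracting gives $|a_t-a|/\sigma=O(s^{-1/2})$. Both $q_t$ and $q_0$ are laws of Bernoulli sums, so Fact 3 gives (3).

*Case 2: $\sigma<\sqrt s$.* We have
$$\frac{d}{dt}\log\frac{q_t(x)}{q_t(x')}=\mathbb E_t[U\mid X_i=x]-\mathbb E_t[U\mid X_i=x'].$$
By Lemma 5 this is at most $2|x-x'|$ in absolute value. So for $t=\pm1/s$, the law $q_t$ is proportional to $q_0e^\psi$ for a $(2/s)$-Lipschitz function $\psi$. Extend $\psi$ to the reals and normalize it by $\psi(a)=0$. By Cauchy–Schwarz and Lemma 6,
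$$d_{TV}(q_t,q_0)\le\mathbb E|e^{\psi(X_i)}-1|\le\frac{2\sigma}{s}\big(\mathbb Ee^{4|X_i-a|/s}\big)^{1/2}=O(\sigma/s).$$
This proves (3).

Now put $\eta(x)=\sum_{t=\pm1/s}|q_t(x)/q_0(x)-1|$, so that $\mathbb E\eta(X_i)=O(s^{-1/2})$. Bayes' rule gives
$$\mathbb E[e^{tU}\mid X_i=x]=\mathbb E[e^{tU}]\,\frac{q_t(x)}{q_0(x)}.$$
Take logarithms and add over $t=\pm1/s$, so that the means cancel. Apply Lemma 6 on both sides. When $\eta(x)\le1/2$, this yields
$$\frac{\mathrm{Var}(U\mid X_i=x)}{s^2}\big(1+O(1/s)\big)=\frac{\mathrm{Var}\,U}{s^2}\big(1+O(1/s)\big)+O(\eta(x)).$$
Thus the minimum in the statement is $O(1/s+\eta(X_i))$. The same bound is trivial when $\eta(X_i)>1/2$. ∎

*Proof of Lemma 1.* If $u$ attains $c$, then $\mathbb Ec'\le\mathbb E\,\mathrm{Var}(u\cdot X\mid X_i)\le c$. For the second claim, assume $c>0$.

Extend each $v\in\mathbb R^{[k]\setminus\{i\}}$ to $\tilde v\in\mathbb R^k$ by setting $\tilde v_i=\sum_aw_{ia}v_a/\sum_aw_{ia}$, or $\tilde v_i=0$ if $X_i$ is constant. Then $\|\tilde v\|_\infty\le\|v\|_\infty$, and $\tilde v\cdot X$ is uncorrelated with $X_i$. Define the quadratic forms
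$$Q(v)=\mathrm{Var}(\tilde v\cdot X),\qquad Q'(v)=\mathrm{Var}(\tilde v\cdot X\mid X_i),\qquad\|v\|_*^2=Q(v)/c+\|v\|^2.$$
Lemma 7 applies, with $s=\sqrt c$, to every $v$ with $\|v\|_*\le1$.

As in [DKT15], we pass from $O(k^2)$ directions to all directions. Let $(b_a)$ be an orthonormal basis for $\|\cdot\|_*$. Let $\eta$ be the sum of the absolute values of the entries of $(Q'-Q)/c$ in this basis. Each entry is the difference of the values of this form at $(b_a\pm b_{a'})/2$. Hence
$$\mathbb E\min\{1,\eta\}=O(k^2c^{-1/4}).$$

Suppose $v$ has entries in $[0,1]$, with $v_j=1$ and $v_l=0$. Then $Q(v)\ge c$, so
$$|Q'(v)-Q(v)|\le\eta\big(Q(v)+c\|v\|^2\big)\le k\eta\,Q(v).$$
Since $c'$ is the minimum of $Q'$ over such $v$, we obtain $(c-c')_+\le kc\min\{1,\eta\}$. ∎

### B.2 The Conditional CLT

**Lemma 8.** *Let $X$ be stable with at most $k$ coordinates, and let $c=c(j,l)>0$. Let $X_{\rm rest}$ consist of the coordinates other than $j$ and $l$, and let $\lambda$ be the best affine predictor of $X_j$ from $X_{\rm rest}$. Then*
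$$\mathbb E\,d_{TV}\big(\mathcal L(X_j\mid X_{\rm rest}),\lfloor\mathcal N(\lambda,c)\rceil\big)=O(k^2c^{-1/8}).$$

*Proof.* Put $\eta=k^4c^{-1/4}$, and assume $\eta\le1$. Let $a$ and $v$ be the mean and variance of $X_j$ given $X_{\rm rest}$.

Reveal $X_{\rm rest}$ one coordinate at a time. The successive conductances $c_0,c_1,\dots$ start at $c$ and end at $v$. By Lemma 1 and Jensen's inequality,
$$\mathbb E(c-v)_+\le\sum_tO(k^3)\,\mathbb Ec_t^{3/4}=O(\eta c).$$
Also $c=\mathbb Ev+\mathbb E(a-\lambda)^2$. It follows that $\mathbb E(a-\lambda)^2$ and $\mathbb E|v-c|$ are $O(\eta c)$, and that $\Pr[v<c/2]=O(\eta)$. The conditional law is that of a Bernoulli sum, so Fact 3 bounds the expected distance by $O(c^{-1/2}+\eta+\sqrt\eta)=O(\sqrt\eta)$. ∎

*Proof of Theorem 5.* Conditioning on block totals need not preserve stability. We avoid this by using a different merged vector for each coordinate $Z_j$.

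Keep $Z_1,\dots,Z_j$ as separate coordinates, and in each block merge all remaining coordinates into the pivot. The result is stable. Let $l$ be the pivot of the block containing $Z_j$. Merging only restricts the minimum in Definition 1, so the conductance $c_j$ between $Z_j$ and $l$ is at least $c$.

Because the size is fixed, the other coordinates of the merged vector correspond affinely and bijectively to $(W,Z_{<j})$. By Lemma 8, $\mathcal L(Z_j\mid W,Z_{<j})$ is on average $O(k^2c^{-1/8})$-close to
$$\lfloor\mathcal N(\lambda_j(W,Z_{<j}),c_j)\rceil,$$
where $\lambda_j$ is the best affine predictor. Taking the minimizer in Definition 1 to have entries in $[0,1]$, we may assume that all coefficients of $\lambda_j$, apart from its constant term, lie in $[-1,1]$.

With independent standard normals $\xi_j$, define recursively
$$Z_j^\circ=\lambda_j(W,\lfloor Z^\circ_{<j}\rceil)+\sqrt{c_j}\,\xi_j,\qquad Z_j^*=\lambda_j(W,Z^*_{<j})+\sqrt{c_j}\,\xi_j.$$
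Replacing one conditional law at a time shows that $(W,Z)$ is $O(k^3c^{-1/8})$-close to $(W,\lfloor Z^\circ\rceil)$. Given the same past, the two recursions have conditional means that differ by at most $k$. So $(W,Z^\circ)$ is $O(k^2/\sqrt c)$-close to $(W,Z^*)$.

The residuals $Z_j-\lambda_j(W,Z_{<j})$ are centered, have variances $c_j$, and are uncorrelated with each other and with $W$. Solving the triangular recursion therefore gives $Z^*=\ell(W)+G$, with $\ell$ and $G$ as stated. This proves the distance bound.

It also gives $\Gamma^{-1}=C^T\mathrm{diag}(1/c_j)\,C$ for a triangular matrix $C$ with entries in $[-1,1]$. Hence $\|\Gamma^{-1}\|\le k^2/c$. Finally, $\ell(W)_1=\lambda_1(W)$ has coefficients in $[-1,1]$. Any non-pivot coordinate can be placed first, and the last claim follows. ∎

### B.3 Posteriors Are Nearly Translates

*Proof of Lemma 2.* Two bins in one block are joined by a path of fewer than $k$ edges of weight at least $L$. Their conductance is therefore at least $L/k$. By Theorem 5, $X$ is $O(\delta)$-close to
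$$X^*=W+J\lfloor\ell(W)+G\rceil,$$
and $\|\Gamma^{-1}\|\le k^3/L$. Edges between blocks have weight below $L$, so
$$\mathbb E\|\ell(W)-\mathbb EZ\|_\infty^2\le\mathbb E\|W-\mathbb EW\|_1^2\le k^3L.\tag{4}$$

Let $\tau^2=N/4$, let $\xi$ be an independent standard Gaussian in $\mathbb R^k$, and put $T^*=JG+\tau\xi$. Gaussian regression gives $G=KT^*+G'$, where $K$ is a fixed matrix and $G'$ is independent of $(W,T^*)$. The covariance of $G'$ is
$$\Gamma'=(\Gamma^{-1}+\Pi)^{-1},\qquad\text{where }\Pi=J^TJ/\tau^2.$$
Define
$$R=W+J\lfloor\ell(W)+G'\rceil,$$
which is independent of $T^*$. Since $\|\Gamma'^{-1}\|\le2k^3/L$, Fact 3(b) applied to the shift $h-\lfloor h\rceil$ shows that, for all fixed $a$ and $h$,
$$d_{TV}\big(\lfloor a+G'+h\rceil,\ \lfloor a+G'\rceil+\lfloor h\rceil\big)=O(k^2/\sqrt L)=O(\delta).\tag{5}$$

*Part 2.* Let $\mu=\mathbb EX$. Let $\bar T$ be $T-\mu+(N/2)\mathbf 1$ plus an independent uniform vector in $[-1/2,1/2]^k$. Then $\mathcal L(X\mid\bar T)=\mathcal L(X\mid T)$. Each pair in the following list is $O(\delta)$-close to the next:
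$$(X,\bar T),\quad(X,X-\mu+\tau\xi),\quad(X^*,X^*-\mu+\tau\xi),\quad(X^*,T^*),\quad(R+J\lfloor KT^*\rceil,T^*).$$

- The first comparison costs $\delta+O(k/\tau)$. It uses Fact 3(a), and the fact that averaging the $\mathcal N(0,\tau^2)$ density over unit intervals changes it by $O(1/\tau)$ in $L^1$.
- The second uses $d_{TV}(X,X^*)=O(\delta)$.
- The third, conditionally on $(W,G)$, shifts $\tau\xi$ by $X^*-\mu-JG$. By (4), this shift has expected norm $O(k^{5/2}\sqrt L)=O(\delta\tau)$.
- The fourth is (5), conditionally on $(W,T^*)$.

Thus $(X-J\lfloor K\bar T\rceil,\bar T)$ is $O(\delta)$-close to $(R,T^*)$, and hence to the product law $\mathcal L(R)\otimes\mathcal L(\bar T)$. Conditioning on $\bar T$ proves Part 2.

*Part 1.* Let $\Gamma_0$ be the block diagonal part of $\Gamma$, and put
$$\Delta=\Gamma-\Gamma_0,\qquad\Gamma_0'=(\Gamma_0^{-1}+\Pi)^{-1},\qquad\Theta=\Gamma_0-\Gamma_0'+I.$$
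Since $\Pi$ is block diagonal, so is $\Theta$. We have $\Gamma=\mathrm{Cov}(Z)-\mathrm{Cov}(\ell(W))$. By (4), $\|\mathrm{Cov}(\ell(W))\|\le k^4L$ and $\|\Delta\|\le2k^4L$. Together with $\Gamma'_0\preceq\Gamma_0$ and $\Gamma_0'\preceq\tau^2I$, this gives (2).

We next compare $\Gamma'+\Theta$ with $\Gamma$. The identity $\Gamma'-\Gamma'_0=(I-\Gamma'\Pi)\Delta(I-\Pi\Gamma_0')$ gives
$$\Gamma-(\Gamma'+\Theta)=\Gamma'\Pi\Delta(I-\Pi\Gamma'_0)+\Delta\Pi\Gamma_0'-I.\tag{6}$$
From $\Gamma'\preceq\Gamma$, $\Gamma'\preceq\tau^2I$ and $\|\Pi\|\le k/\tau^2$, we get $\|\Gamma^{-1/2}\Gamma'\Pi\|\le k/\tau$. In the same way $\|\Pi\Gamma_0'\Gamma_0^{-1/2}\|\le k/\tau$. Also
$$\|I-\Pi\Gamma_0'\|\le1+k,\qquad\|\Gamma_0^{1/2}\Gamma^{-1/2}\|^2\le1+\|\Delta\|\|\Gamma^{-1}\|\le3k^7.$$
After multiplication by $\Gamma^{-1/2}$ on both sides, (6) therefore has Frobenius norm
$$O\big(k^{21/2}\sqrt L/\tau+k^{7/2}/L\big)=O(\delta).$$
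By Fact 3(b), we may replace $G$ in $X^*$ by $G'$ plus an independent $\mathcal N(0,\Theta)$, at cost $O(\delta)$. Applying (5) proves Part 1. ∎

### B.4 Constructing the Observation

*Proof of Lemma 3.* Take a large even $m>\max\{N,2n,n^2\}$.

*The stable case.* Add $m/2$ to each coordinate of $X$, and polarize each coordinate into $m$ bits. Let $\mathcal H$ consist of all but $N$ bits in each bin, and let $B_j$ count the ones among the hidden bits of bin $j$. The revealed counts are $T+(m/2)\mathbf 1$.

Given $X$, the $B_j$ are independent hypergeometric variables. They converge to $\mathrm{Bin}(N,1/2)$ as $m\to\infty$, so $B$ is a noise for large $m$. By Fact 1, $\mathcal L(B\mid\mathcal H)$ is stable, and its size is at most $kN$. The likelihood of the revealed bits depends on them only through $T$, so $\mathcal L(X\mid\mathcal H)=\mathcal L(X\mid T)$.

*The determinantal case.* Represent $X$ as in Fact 2, with $\dim V_j=n$. Add to each bin $m/2$ points that are always occupied and $m/2-n$ that are never occupied. For $t=m,m-1,\dots,N+1$, we will remove one dimension from each bin in turn.

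Let $X'$ count the occupied points not yet removed. We maintain the invariant that, given the history, $X'$ is distributed as the bin counts of a determinantal process. Call this the *current* process.

Consider a step in bin $j$, whose current space $V_j$ has dimension $t$. Suppose the unit vector $\varphi\in V_j$ is one of the points. Giving it its own variable in (1) and using the matrix determinant lemma, we find for the current process that
$$\mathbb E\big[z^{X'}\mathbf 1_{\varphi\text{ occupied}}\big]=z_j\,\varphi^*\Phi\,\mathrm{adj}\Big(\sum_iz_iA_i\Big)\Phi^*\varphi.$$
So for each possible value $x$ of $X'$ there is an operator $D_x$ on $V_j$, independent of the choice of basis, with
$$\Pr[\varphi\text{ occupied}\mid X'=x]=\varphi^*D_x\varphi,\qquad0\preceq D_x\preceq I,\qquad\operatorname{tr}D_x=x_j.$$

The step draws $\varphi$ uniformly from the unit sphere of $V_j$, and then a bit with mean $\varphi^*D_{X'}\varphi$. It adds both to the history, subtracts the bit from $X'_j$, and removes $\varphi$. The invariant persists by Fact 2.

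Let $\mathcal H$ be the final history and $B$ the final $X'$. Then $\mathcal L(B\mid\mathcal H)$ is determinantal, of size at most $kN$. Given $X$ and the earlier history, each bit has mean $X'_j/t$. Hence $X$, the bits and $B$ have the same joint law as in the stable case. In particular $B$ is a noise, and the mutual informations satisfy $I(X;\text{bits})=I(X;T)$. It remains to prove
$$I(X;\mathcal H)-I(X;\text{bits})=O(k^2/\sqrt N).\tag{7}$$
Indeed, the left side is the expected relative entropy of $\mathcal L(X\mid\mathcal H)$ with respect to $\mathcal L(X\mid T)$, so Pinsker's inequality then gives Part 2.

*The information in one step.* Fix a step as above. Let $D$ be the expectation of $D_{X'}$ given the history before it, and put
$$p_{X\varphi}=\varphi^*D_{X'}\varphi,\qquad p_\varphi=\varphi^*D\varphi,\qquad p_X=X'_j/t,\qquad p=\operatorname{tr}D/t.$$
The last three are conditional expectations of the first. Let $h$ be the binary entropy function. By the chain rule, the step contributes $\mathbb E[h(p_\varphi)-h(p_{X\varphi})]$ to $I(X;\mathcal H)$. It contributes at least $\mathbb E[h(p)-h(p_X)]$ to $I(X;\text{bits})$, because the entropy of the bit given the earlier bits is at least its entropy given the earlier history.

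Concentration on the sphere gives $\mathbb E(p_{X\varphi}-p_X)^4=O(t^{-2})$. Given $X$, the variable $X_j'$ is hypergeometric with $t$ draws, and its success fraction is within $n/m\le t^{-1/2}$ of $1/2$. So $\mathbb E(p_X-1/2)^4=O(t^{-2})$. By Jensen's inequality, all four quantities have fourth moment $O(t^{-2})$ about $1/2$.

On $[0,1]$ we have $h(q)=\log2-2(q-\frac12)^2+O((q-\frac12)^4)$. The contribution of the step to (7) is therefore at most
$$2\,\mathbb E\big[(p_{X\varphi}-p_\varphi)^2-(p_X-p)^2\big]+O(t^{-2}).$$
The expectation here is the expected variance, over $\varphi$, of $\varphi^*(D_{X'}-D)\varphi$. For Hermitian $C$,
$$\mathbb E_\varphi(\varphi^*C\varphi)^2=\frac{(\operatorname{tr}C)^2+\|C\|_F^2}{t(t+1)},$$
so the variance of $\varphi^*C\varphi$ is at most $\|C\|_F^2/t^2$. Since $\|D_{X'}-D\|\le1$, its squared Frobenius norm is at most its trace norm. The contribution is thus at most
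$$\frac2{t^2}\,\mathbb E\|D_{X'}-D\|_{\rm tr}+O(t^{-2}).\tag{8}$$

*Bounding the trace norm.* Fix the history and reveal the coordinates $X'_i$, $i\ne j$, one at a time. They determine $X'$, so the conditional expectations of $D_{X'}$ form a martingale from $D$ to $D_{X'}$.

Compare the values of this martingale for two outcomes $x,x'$ of the next coordinate $X'_i$. Choose a basis of $V_j$ that diagonalizes their difference. Its trace norm is then the sum, over these points, of the absolute changes in occupation probability. The indicators of these points, together with the counts of the other bins, form a stable vector. It remains stable given the coordinates already revealed. By Lemma 5, the trace norm is at most $|x-x'|$.

Averaging over independent $x,x'$ bounds the expected trace norm of the increment by $\sqrt{2\,\mathrm{Var}X'_i}$. Each bin has at most $t$ points, so $\mathrm{Var}X_i'\le t/4$ by Fact 1. Hence
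$$\mathbb E\|D_{X'}-D\|_{\rm tr}\le k\sqrt t,$$
and (8) is $O(kt^{-3/2})$. Summing over the $k$ bins and over $t>N$ proves (7). ∎

## C Details from Section 4

*Proof of Lemma 4.* (a) A determinantal vector of size $n'\le M$ is given by a $kn'\times n'$ matrix $\Phi$ with orthonormal columns. The distance between the processes of $\Phi$ and $\Phi'$ is at most the Euclidean distance between their unit vectors of maximal minors. By multilinearity, Cauchy–Binet and Hadamard's inequality, this is at most the sum of the distances between corresponding columns. So an $(\varepsilon/M)$-net in Frobenius norm suffices, and there is one of size $(M/\varepsilon)^{O(kM^2)}$. For stable vectors, take an $\ell_1$-net of their laws, which are supported on $\{0,\dots,M\}^k$.

(b) Take an $(\varepsilon/\rho)$-net in Frobenius norm of the matrices $S^{-1/2}\Theta S^{-1/2}$. ∎

*Proof of Theorem 2.* Apply Theorem 4 to $X$. Round each weight $w_{jl}\ge1$ down to a power of two, and the other weights to zero. Let $S$ be the identity plus the Laplacian of the rounded weights, restricted to the non-pivot coordinates. By (2), $S/\rho\preceq\Theta\preceq\rho S$. By Lemma 4 and Fact 3(b), $X$ is $O(\varepsilon)$-close to
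$$g+Y'+J\lfloor\mathcal N(0,\Theta')\rceil,\qquad Y'\in\mathcal Y,\quad\Theta'\in\mathrm{Net}(S).$$

Let $2^s\le n$ be the largest rounded weight, with $s=0$ if all are zero. For a given $s$, the number of choices of blocks, pivots, $Y'$ and $\Theta'$ is at most
$$(s+2)^{k^2}\,|\mathcal Y|\,(k/\varepsilon)^{O(k^2)}.$$

It remains to count translations. The approximation in Theorem 4 lies in $[0,n]^k$ with probability at least $3/4$, and $\|\Theta\|\le kn+M$. Hence $\|g\|_\infty\le n\cdot\mathrm{poly}(k/\varepsilon)$. The sum of the coordinates of $g$ is determined by $n$ and $Y'$. This leaves $n^{k-1}(k/\varepsilon)^{O(k)}$ choices.

If $2^s\ge L$, the heaviest edge $jl$ lies within a block, so $e_j-e_l=Jb$ for an integer vector $b$. Since $S\succeq2^sbb^T$, we have $b^T\Theta'^{-1}b\le\rho2^{-s}$. Translating along $e_j-e_l$, we may therefore make $g_j$ a multiple of $\lceil\varepsilon\sqrt{2^s/\rho}\,\rceil$ at cost $O(\varepsilon)$. Thus $n^{k-1}(k/\varepsilon)^{O(k)}2^{-s/2}$ translations suffice. This bound also holds when $2^s<L$, since $L=\mathrm{poly}(k/\varepsilon)$.

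Finally, $\sum_{s\ge0}(s+2)^{k^2}2^{-s/2}=k^{O(k^2)}$. The cover has size $n^{k-1}|\mathcal Y|(k/\varepsilon)^{O(k^2)}$, and rescaling $\varepsilon$ completes the proof. ∎

## D Details from Section 5

*Proof of Theorem 3.* Replacing $\varepsilon$ by $\varepsilon/(Ck)$, for a large constant $C$, does not change the form of the bounds. We may then treat the first $O(k)$ samples as draws from the approximation in Theorem 4, except with probability $0.01$. Consider the correct guess of blocks and pivots.

*The covariance.* Take $q=O(k)$ pairs of samples, and let $d_1,\dots,d_q$ be the differences of their non-pivot parts. Put
$$S=I+\frac1q\sum_id_id_i^T.$$
Each $d_i$ is an independent $\mathcal N(0,2\Theta)$ vector plus an error of norm at most $3M$. With probability $0.99$, the empirical second moment of the Gaussian vectors lies between $\Theta$ and $4\Theta$. Using $(a+b)(a+b)^T\preceq2aa^T+2bb^T$ and $\Theta\succeq I$, we get $S/\rho\preceq\Theta\preceq\rho S$. So $\mathrm{Net}(S)$ contains a matrix $\Theta'$ as in Lemma 4(b).

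*The translation.* One more sample has the form $x=g+y+Jz$, where $y\in\{0,\dots,M\}^k$ and $z\sim\lfloor\mathcal N(0,\Theta)\rceil$. With probability $0.99$, $\|\Theta'^{-1/2}z\|\le20\sqrt k$. The integer points of this ellipsoid contain an $\varepsilon$-net of size $(k/\varepsilon)^{O(k)}$ for the norm $\|\Theta'^{-1/2}\cdot\|$. Guess $y$ and the net point $\hat z$ nearest to $z$, and put $\hat g=x-y-J\hat z$. Then $\hat g-g=J(z-\hat z)$, so using $\hat g$ in place of $g$ costs $O(\varepsilon)$ by Fact 3(b).

*Selection.* Together with the guesses from $\mathcal Y$, we have $|\mathcal Y|(k/\varepsilon)^{O(k^2)}$ candidates. With probability at least $0.97$, one of them is $O(\varepsilon)$-close to $X$. By Fact 4,
$$O\Big(\frac{\log|\mathcal Y|+k^2\log(k/\varepsilon)}{\varepsilon^2}\Big)$$
further samples suffice to select an $O(\varepsilon)$-close candidate. Lemma 4(a) now gives both bounds. ∎
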